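# Greedy-Step Planning: Solving a Stochastic Lookahead Tree in Time Polynomial in One Scenario

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent has $m$ behavior policies and may switch among them at most $K$ times in $T$ steps. In a deterministic MDP, it can find the best choice by enumerating the switching plans. In a stochastic MDP, each switch may depend on everything observed so far. For unrestricted state spaces, known simulation algorithms are either exponential in $T$ or polynomial in $T$ only at fixed accuracy. We show that the sample complexity at accuracy $\varepsilon$ is $(mT/K)^{\Theta(K)}\varepsilon^{-\Theta(1)}$, with absolute constants in both exponents. This follows from a general theorem: any tree of max, min and chance nodes can be evaluated in time polynomial in $1/\varepsilon$ and in the size of a single scenario, in which every chance node is sampled once. The main tool is the greedy-step return of Wang et al. Under stochastic dynamics this return is biased, but it can still certify that a decision is safe to skip.

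## 1 Introduction

Planning with a simulator estimates the optimal value at one state by looking ahead from it. Its cost need not depend on the number of states [2]. Since there are exponentially many action sequences, a planner usually restricts the sequences it considers. A natural restriction is to follow a behavior policy for many steps and to switch only a few times.

One difficulty survives this restriction. Even when there are few plans, the best choice among them is made gradually, as randomness is revealed. Its value contains up to $T$ nested expectations. Sparse sampling [2] branches at each of them and pays exponentially in $T$. Sampling each expectation once is cheap, but it lets the planner see the future and overestimates the value.

A second difficulty is that switches nest. Chen and Goldberg [3] obtain a cost polynomial in $T$ for one stopping decision at fixed accuracy, and they ask for faster algorithms. Chen [4] extends their approach to a constant number of moves. However, the payoff of one switch is the value of another planning problem. Any solver that evaluates this payoff $\mathrm{poly}(1/\varepsilon)$ times at full accuracy makes the exponent of $1/\varepsilon$ grow with $K$. The question is whether closed-loop planning can be only polynomially more expensive than enumerating the plans.

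In this paper, we prove that it can. We start from Greedy-Step reinforcement learning [1], which takes the best return over all bootstrapping steps of a trajectory. We use this return to test whether a later decision can replace the present one. Repeating the test removes most decisions and produces a sequence of ever faster Markov chains, which we call *highways*. A subproblem that holds a fraction $f$ of the tree is evaluated at full accuracy only $\mathrm{poly}(1/f)$ times, whatever $\varepsilon$ and $T$ are. This property lets the construction nest to any depth. The result covers arbitrary sets of plans as well as two-player games, and it is optimal up to a polynomial.

## 2 Preliminaries

A *stochastic game tree* has a measurable, possibly uncountable, set of nodes. A *leaf* has a payoff in $[0,1]$. A *chance node* has a random child, which a simulator can sample. A *decision node* has two children $x^0,x^1$ and is labeled max or min. The value $V(x)$ is the payoff at a leaf, the expected value of the child at a chance node, and the maximum or minimum of $V(x^0),V(x^1)$ at a decision node.

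A *scenario* keeps both children of each decision node and one sampled child of each chance node. It is the trajectory tree of [5]. A *size function* is a known positive integer function $n$ with

$$n(x)\ge 1+n(x')\ \text{ for every child } x' \text{ of a chance node},\qquad n(x)\ge 1+n(x^0)+n(x^1)\ \text{ at a decision node}.$$

Thus $n(x)$ bounds the number of nodes in a scenario from $x$. It places no limit on the number of possible children of a chance node. Section 4 removes the need to know $n$.

*Cost* counts simulator calls, node inspections, coin flips and arithmetic operations on reals. Every call uses fresh randomness. We write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$, $z^+=\max\{z,0\}$, and $\mathrm{clip}(z;l,u)=\max\{l,\min\{u,z\}\}$ for $l\le u$. All constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

The *greedy-step return* of [1] is the largest multi-step return along a trajectory. It obeys the backward recursion

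$$G_t=r_t+\gamma_{\rm disc}\max\{\max_aQ(s_{t+1},a),\,G_{t+1}\},$$

where $\gamma_{\rm disc}$ is the discount factor. We use an undiscounted, two-player form of this recursion.

## 3 Greedy-Step Highways

**Theorem 1** (Polynomial evaluation). *There are absolute constants $c_1,c_2$ and a randomized procedure $\mathrm{Est}$ with the following property. For every stochastic game tree with a size function, every node $x$ and every $\varepsilon\in(0,1]$, its output lies in $[0,1]$, satisfies*

$$\|\mathrm{Est}(x,\varepsilon)-V(x)\|_2\le\varepsilon,$$

*and is computed at cost $O(n(x)^{c_1}\varepsilon^{-c_2})$.*

The procedure is recursive. At a leaf it returns the payoff. Otherwise, if $\varepsilon\ge1/2$, it returns $1/2$. In the remaining case let $N\ge2$ be the size of the root. Each recursive call has either size at most $N/2$, or size at most $N$ and accuracy parameter at least $2\varepsilon$. By induction on $N$, and then on $\lceil\log_2(1/\varepsilon)\rceil$, we may assume that these calls meet the error guarantee.

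**For the rest of this section, values are measured in units of $\varepsilon/4$.** They lie in $[0,R]$ with $R=4/\varepsilon$. Only nodes of size at most $N$ are considered.

**The spine.** At a decision node, call the child of larger size *heavy* and the other the *side child*, with ties broken by a fixed rule. A side child has size at most $N/2$. A *spine move* goes to the heavy child at a decision node, samples a child at a chance node, and stays put at a leaf.

Let $Z(x)$ be the mean output of $\mathrm{Est}(\text{side child of }x,\varepsilon/4)$. Define

$$(L,U)=\begin{cases}(Z,R)&\text{at a max node},\\ (0,Z)&\text{at a min node},\\ (0,R)&\text{at a chance node},\\ (V,V)&\text{at a leaf}.\end{cases}$$

A *side call* gives unbiased samples of $L$ and $U$ with variance at most $1$. Let $\bar V$ solve $\bar V(x)=\mathrm{clip}(\mathbb E\bar V(x');L(x),U(x))$, where $x'$ follows a spine move. Maxima, minima and expectations are nonexpansive, so $|\bar V-V|\le1$.

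**Levels.** Fix a sufficiently large absolute integer $q_0$ and put $q_{i+1}=\lfloor q_i^{71/70}\rfloor$. Then $q_{i+1}\ge q_i^{1.01}$, and hence

$$\sum_{i\ge0}\frac1{q_i}\le\frac12,\qquad \prod_{i'\le i}q_{i'}\le q_i^{101}.\tag{1}$$

At level $q=q_i$, a *coarse call* returns $\hat\Phi(x)=\mathrm{Est}(x,q\varepsilon/8)$. Write $\Phi(x)$ for its mean. In our units,

$$|\Phi-\bar V|\le\|\hat\Phi-\bar V\|_2\le q/2+1\le q-1.\tag{2}$$

**Highways.** A *highway* is a sampling routine $s\mapsto(s',r)$. Its state $s$ is a node together with some counters, and $r$ is a real reward. From a non-leaf, $s'$ is reached by one or more spine moves. At a leaf the node stays fixed and $r=0$. Functions of nodes are also viewed as functions of states. Put

$$(\mathcal Jf)(s)=\mathbb E[r+f(s')].$$

Given a *toll* $\lambda>0$, define $W^-$ and $W^+$ by induction on size through

$$W^\pm=\mathrm{clip}(\mathcal JW^\pm\pm\lambda;L,U).\tag{3}$$

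These are the values when one of the two players pays $\lambda$ per step. The same induction gives $W^-\le W^+$. It also gives a *comparison principle*: a bounded $f$ with $f\le\mathrm{clip}(\mathcal Jf-\lambda;L,U)$ satisfies $f\le W^-$.

The highway has *quality* $(\lambda,\delta,\rho)$ if, at every state,

$$\bar V-\delta\le W^-\le W^+\le\bar V+\delta,\qquad \|r+\bar V(s')-\bar V(s)\|_2\le\rho.\tag{4}$$

Decreasing $\lambda$ preserves (4). If $\delta\le1$, then (2) gives $|W^\pm-\Phi|\le q$. A highway that tolerates a large toll has a short effective horizon. Each level raises the tolerated toll by two operations.

**Recentering.** Let $\Delta=\mathcal J\Phi-\Phi$. At a non-leaf $s$, average independent copies of $r+\hat\Phi(s')-\hat\Phi(s)$ to obtain $\hat\Delta$ with $\|\hat\Delta-\Delta(s)\|_2\le q^{-71}/2$. Draw a fresh successor $s'$ and return it with the reward

$$\mathrm{clip}(\hat\Delta;-3q,3q)+\hat\Phi(s)-\hat\Phi(s').\tag{5}$$

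Lemma 1 shows that the resulting highway has $\rho=5q$.

**Thinning.** This operation is applied to the recentered highway, whose operator we again call $\mathcal J$. Set

$$b=q^{20},\qquad\gamma=q^{-2},\qquad\nu=q^{-4},\qquad\eta=q^{-30}.$$

Time is cut into blocks of $b$ steps. A *position* $(s,j)$ records a state and the number $j\in\{0,\dots,b\}$ of steps left in the block. It is *large* if its node has a side child of size greater than $N/q$. It is a *checkpoint* if it is large or if $j=0$.

Let $B_j=\mathcal J^j\Phi$ be the $j$-step bootstrapped value. The *scores* of a position are

$$\ell=L-B_j,\qquad u=U-B_j,\qquad\phi=\Phi-B_j.$$

A rollout $r_1+\dots+r_j+\hat\Phi(s_j)$ is unbiased for $B_j(s)$ and lies within $5qb+q$ of $\bar V(s)$ in $\|\cdot\|_2$. Hence $\mathrm{poly}(q)$ samples estimate each score with $\|\cdot\|_2$-error at most $\eta$. We use one estimate of $B_j$ for all three scores, so that $\hat\ell\le\hat u$. **At a checkpoint only $\phi$ is estimated.** Level $q$ therefore makes no side call of size greater than $N/q$.

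To test a position $(s,j)$ that is not a checkpoint, sample a trajectory $s_0=s,\dots,s_j$ and estimate the scores at every $(s_t,j-t)$. Compute the greedy-step return backward:

$$G_t=\begin{cases}\hat\phi_t-q&\text{at a checkpoint},\\ \mathrm{clip}(G_{t+1};\hat\ell_t,\hat u_t)&\text{otherwise}.\end{cases}\tag{6}$$

The test raises an *alarm* if the future cannot match the present score. Its size is

$$\xi=\mathbf 1\{G_1<\hat\ell_0-\nu\}\Big(2q+2\max_{0\le t\le j}|\hat\phi_t|\Big).$$

The minimizer's alarm $\xi'$ uses $\hat\phi_t+q$ in (6) and the event $\{G_1>\hat u_0+\nu\}$. Let $\alpha(s,j)=\mathbb E\xi$ and $\alpha'(s,j)=\mathbb E\xi'$, and set both to zero at checkpoints.

Since $|\phi|\le5qb+2q$, both alarms have second moment $\mathrm{poly}(q)$. So $\mathrm{poly}(q)$ independent tests give averages $\bar\xi,\bar\xi'$ with $\|\cdot\|_2$-error at most $\nu$. *Mark* the position with probability

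$$p=\min\{1,(\bar\xi+\bar\xi'+2\nu)/\gamma\}.\tag{7}$$

Checkpoints are always marked. One step of the thinned highway starts from $(s,j)$ with $j\ge1$ and runs to the next marked position. It returns that position, with a zero counter reset to $b$, and the sum of the rewards on the way.

> **Algorithm 1.** $\mathrm{Est}(x,\varepsilon)$ outside the base cases
>
> 1. Let $I$ be the least index with $q_I\ge4N/\varepsilon$. Let $\mathcal H_{I+1}$ make one spine move with reward zero.
> 2. For $i=I,\dots,0$, define the routine $\mathcal H_i$ by recentering and then thinning $\mathcal H_{i+1}$ at level $q_i$.
> 3. Fix a large absolute constant $k$. Let $\hat F_0(s)$ average $k$ coarse calls at level $q_0$, and define
> $$\hat F_{j+1}(s)=\mathrm{clip}\Big(\frac1k\sum_{l=1}^k\big(r_l+\hat F_j(s_l)\big);\hat L,\hat U\Big).$$
> Here the $(s_l,r_l)$ are independent steps of $\mathcal H_0$ from $s$, and $\hat L,\hat U$ average $k$ side calls.
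> 4. Return $\hat F_h$ for $h=q_0^{71}$, evaluated at $x$ with all counters full and converted to the original units.

### 3.1 Theoretical Analysis

The analysis has four parts: 1) recentering controls the variance without losing value; 2) the alarm bounds the loss from skipping a decision; 3) alarms are rare, so thinning raises the toll; 4) a constant toll allows evaluation at constant depth.

Replacing each value $z$ by $R-z$ and each reward $r$ by $-r$ exchanges the two players and preserves the construction. It therefore suffices to prove the lower bounds on $W^-$.

**First**, we analyze recentering.

**Lemma 1** (Recentering). *Suppose a highway has quality $(q^{-71},\delta,q^{22})$ with $\delta\le1$. Its recentered version has quality $(q^{-71}/2,\delta,5q)$. One new step uses $\mathrm{poly}(q)$ old steps and coarse calls.*

*Proof.* By (2) and (4), each sample entering $\hat\Delta$ has norm at most $q^{22}+2q$. This gives the cost. The bound $\rho\le3q+q+q$ follows from (2) and (5).

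Put $\lambda=q^{-71}$, $W=W^-$ and $\chi(z)=\mathrm{clip}(z;-3q,3q)$. At a non-leaf the new operator is $\mathcal J'f=\mathcal Jf+\mathbb E\chi(\hat\Delta)-\Delta$. Since $\chi$ is 1-Lipschitz,

$$\mathcal J'W-\lambda/2\ \ge\ \mathcal JW-\lambda+\chi(\Delta)-\Delta.$$

If $\Delta\le3q$, the right side is at least $\mathcal JW-\lambda$. If $\Delta>3q$, use

$$\mathcal JW-\Delta=\Phi+\mathbb E(W-\Phi)(s')\ge W-2q$$

to see that the right side is at least $W+q-\lambda\ge W$. In both cases $\mathrm{clip}(\mathcal J'W-\lambda/2;L,U)\ge W$. This also holds at leaves, so the comparison principle applies. $\square$

In Lemmas 2–4, $\mathcal J$ belongs to a highway of quality $(\lambda,\delta,5q)$ with $\lambda=q^{-71}/2$ and $\delta\le1$. Along a test trajectory, let $\zeta_t$ be the sum of the absolute errors of the scores estimated at time $t$, so that $\mathbb E\zeta_t\le3\eta$. Let $\mathbb E_t$ condition on the states and estimates up to time $t$. For a function $W$, put $D_t=W(s_t)-B_{j-t}(s_t)$. The estimates use fresh randomness and the rewards cancel, so

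$$\mathbb E_tD_{t+1}=\mathcal JW(s_t)-B_{j-t}(s_t).\tag{8}$$

**Then**, we show that the greedy-step return gives a valid certificate. For $W=W^-$, define the gains of the two players from taking the side child:

$$a^+=(L-\mathcal JW+\lambda)^+,\qquad a^-=(\mathcal JW-\lambda-U)^+.$$

Let $\bar p(s,j)$ be the overall probability that a position is marked.

**Lemma 2** (Safe skipping). *At every position, $(1-\bar p)\,a^+\le2\gamma\bar p$.*

*Proof.* At a checkpoint $\bar p=1$, so consider a test from any other position. By (3) and (8),

$$D_t=\mathrm{clip}(\mathbb E_tD_{t+1}-\lambda;\ell_t,u_t)\quad(t<j),\qquad |D_t-\phi_t|\le q\quad(t\le j).$$

Put $y=\hat\ell_0-\nu$. Let $\sigma\le j$ be the first $t\ge1$ that is a checkpoint, or has $\hat\ell_t\ge y$, or has $\hat u_t<y$. For $1\le t<\sigma$ we have $\hat\ell_t<y\le\hat u_t$. This has two consequences. By (6), $G_1<y$ if and only if $G_\sigma<y$. By Jensen's inequality,

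$$(y-D_t)^+\le\zeta_t+\lambda+\mathbb E_t(y-D_{t+1})^+\qquad(1\le t<\sigma).$$

Also $a^+=(\ell_0-\mathbb E_0D_1+\lambda)^+\le\zeta_0+\nu+\lambda+\mathbb E_0(y-D_1)^+$. Optional stopping gives

$$a^+\le\nu+b\lambda+\mathbb E\sum_{t<\sigma}\zeta_t+\mathbb E(y-D_\sigma)^+.$$

Suppose $G_\sigma\ge y$. If $\sigma$ is a checkpoint, then $\hat\phi_\sigma-q\ge y$. Otherwise $\hat u_\sigma\ge G_\sigma\ge y$, so the definition of $\sigma$ forces $\hat\ell_\sigma\ge y$. In either case $y-D_\sigma\le\zeta_\sigma$.

Suppose instead $G_\sigma<y$. Then the alarm is raised. Since $\ell_0\le D_0$,

$$y-D_\sigma\le\zeta_0+2q+\phi_0-\phi_\sigma\le\xi+2\zeta_0+\zeta_\sigma.$$

Combining the cases gives $a^+\le\alpha+\nu+b\lambda+9(b+1)\eta\le\alpha+2\nu$.

By (7), $(1-p)(\bar\xi+2\nu)\le\gamma p$. Hence $(1-p)a^+\le\gamma p+|\bar\xi-\alpha|$. Taking expectations gives $(1-\bar p)a^+\le\gamma\bar p+\nu$. Finally $\nu\le\gamma\bar p$, again by (7). $\square$

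**Next**, we bound the alarms in a block. The leading term below is much smaller than the block length $q^{20}$.

**Lemma 3** (Few alarms). *Let $W$ be any function with $L\le W\le U$ and $|W-\Phi|\le q$, and put $d=W-\mathcal JW$. Run $j\le b$ steps from any state, and let $C$ count the large positions at times $t<j$. Then*

$$\mathbb E\sum_{t=0}^{j}(\alpha+\alpha')(s_t,j-t)=O\Big(q^{16}+q^6\,\mathbb EC+q^{45}\,\mathbb E\sum_{t<j}|d(s_t)|\Big).$$

*Proof.* The hypotheses are symmetric in the two players, so we treat $\alpha$. Estimate the scores along the trajectory and compute (6) once. The suffix from time $t$ is a test of $(s_t,j-t)$. Its alarm $\xi_t$, taken to be zero at checkpoints, has mean $\alpha(s_t,j-t)$ given $s_t$.

Consider the martingale $Y_t=\mathbb E_tD_j$. Since $D_j=(W-\Phi)(s_j)$, we have $|Y_t|\le q$. By (8), $D_t-Y_t=\mathbb E_t\sum_{t\le i<j}d(s_i)$. Thus

$$\Xi:=\sum_{t=0}^j\big(\zeta_t+|D_t-Y_t|\big)\quad\text{satisfies}\quad\mathbb E\Xi\le3(b+1)\eta+b\,\mathbb E\sum_{t<j}|d(s_t)|.\tag{9}$$

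Moreover $|\hat\phi_t|\le2q+\Xi$, so $\xi_t\le6q+2\Xi$. On the event $\Xi>\nu/4$, this gives

$$\sum_t\xi_t\le26\,bq\,\Xi/\nu.\tag{10}$$

For the other event, split time into *epochs*. A new epoch starts whenever $Y$ has moved by at least $\nu/4$ from its value at the start of the current one. By orthogonality of martingale increments, the expected number of epochs is at most $1+16q^2/\nu^2$. Deleting the checkpoints leaves intervals, whose number exceeds the number of epochs by at most $C$.

Assume $\Xi\le\nu/4$. At checkpoints $G_t\ge-4q$. Elsewhere $G_t\ge\min\{\hat u_t,G_{t+1}\}$ and $\hat u_t\ge Y_t-\Xi\ge-2q$. So $G_t\ge-4q$ throughout.

Fix one interval. Let $y_*$ be the value of $Y$ at the start of its epoch, and put $\theta=y_*-\nu/2\le q$. Since $\ell_t\le D_t\le u_t$, every $t$ in the interval has

$$\hat\ell_t\le\theta+\nu,\qquad\hat u_t\ge\theta.$$

It follows that $\min\{G_t,\theta\}\ge\min\{G_{t+1},\theta\}$. An alarm at $t$ requires $G_{t+1}<\hat\ell_t-\nu\le\theta$, and it gives $G_t>G_{t+1}+\nu$. Read backward in time, each alarm therefore raises $\min\{G,\theta\}$ by at least $\nu$, or brings it to $\theta$, after which the interval has no further alarm.

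So an interval contains at most $5q/\nu+1$ alarms, each of size at most $7q$. The event $\Xi\le\nu/4$ thus contributes

$$O\big((q^2/\nu)(q^2/\nu^2+\mathbb EC)\big)=O(q^{16}+q^6\,\mathbb EC).$$

By (9) and (10), the event $\Xi>\nu/4$ contributes $O(q^{15}+q^{45}\,\mathbb E\sum_{t<j}|d(s_t)|)$. $\square$

**Lemma 4** (Faster highway). *The thinned highway has quality $(q^{-70},\delta+1/q,5q^{21})$. One new step uses $\mathrm{poly}(q)$ old steps, coarse calls, side calls of size at most $N/q$, and other operations.*

*Proof.* A new step visits at most $b$ positions and tests each at cost $\mathrm{poly}(q)$. Its increment in (4) is a sum of at most $b$ old increments, so $\rho\le5qb$.

Let $W=W^-$. Let $W'$ be the lower value of the thinned highway with toll $\lambda'=q^{-70}$, and let $\mathcal J'$ be its operator. Run the old highway from any state and counter, drawing marks and resetting the counter after each block. Regard time $0$ as marked.

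Let $\tau$ be the first marked time at which $W=L$ or $W'=U$. Leaves satisfy both conditions, so $\tau\le N+b$. Let $\Lambda$ count the marks at times $1,\dots,\tau$.

At marked times before $\tau$ we have $W'<U$, and therefore $W'\ge\mathcal J'W'-\lambda'$. At time $\tau$ we have $W'\ge W$. Also $W-\mathcal JW=a^+-a^--\lambda$. Optional stopping, first along the marks and then along all steps, gives at the initial state

$$W'\ \ge\ \mathbb E\Big[\sum_{t=1}^\tau r_t+W(s_\tau)-\lambda'\Lambda\Big]\ =\ W+\mathbb E\sum_{t<\tau}(\lambda+a^--a^+)(s_t)-\lambda'\,\mathbb E\Lambda.\tag{11}$$

We first bound the skipped gains. If $a^+(s_t)>0$, then $W(s_t)=L(s_t)$, so $t<\tau$ requires that $t$ be unmarked. The event $\{\tau\ge t\}$ is determined before the mark at $t$ is drawn. By Lemma 2,

$$\mathbb E\sum_{t<\tau}a^+(s_t)\le2\gamma\sum_{t\ge1}\mathbb E\big[\mathbf 1\{\tau\ge t,\ W(s_t)=L(s_t)\}\,\bar p_t\big]\le2\gamma\sum_{t\ge1}\Pr(\tau=t)\le2\gamma.\tag{12}$$

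We now count the marks. We have $\mathbb E\Lambda=\mathbb E\sum_{t=1}^\tau\bar p_t$ and

$$\bar p\le\mathbf 1\{\text{checkpoint}\}+q^2(\alpha+\alpha')+2q^{-2}.$$

The side children along one spine have total size at most $N$. Hence the whole trajectory has at most $q$ large positions.

At most $\tau/b+2$ blocks start before $\tau$. They cover the times $1,\dots,\tau$ and end by time $\tau+b$. Whether a block starts before $\tau$ is known when it starts, so Lemma 3 applies to it conditionally. Summing over blocks,

$$\mathbb E\Lambda=O\Big(q^{-2}\,\mathbb E\tau+q^{18}+q^{47}\,\mathbb E\sum_{t<\tau+b}|d(s_t)|\Big),\qquad d=W-\mathcal JW.$$

For $t<\tau$, use $|d|\le a^++a^-+\lambda$ and (12). For the last $b$ terms, use $|d|\le5q+2$, which follows from (4). We obtain

$$\lambda'\,\mathbb E\Lambda=O\Big(q^{-72}\,\mathbb E\tau+q^{-23}\,\mathbb E\sum_{t<\tau}a^-(s_t)+q^{-2}\Big).$$

Recall that $\lambda=q^{-71}/2$. For large $q_0$, the first two terms are absorbed by $\mathbb E\sum_{t<\tau}(\lambda+a^-)$ in (11). Together with (12), this gives $W'\ge W-O(q^{-2})\ge W-1/q$. $\square$

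**Finally**, we assemble the levels.

*Proof of Theorem 1.* On $\mathcal H_{I+1}$, induction on size gives $|W^\pm-\bar V|\le\lambda N$. Its increments are at most $R\le q_I$. So it has quality $(q_I^{-71},1/2,q_I^{22})$.

We have $q_{i+1}^{-70}\ge q_i^{-71}$ and $5q_{i+1}^{21}\le q_i^{22}$. By (1), $\delta$ never exceeds $1$. Lemmas 1 and 4 therefore apply at every level, and $\mathcal H_0$ has quality $(\lambda_0,1,\rho_0)$ with $\lambda_0=q_0^{-70}$ and $\rho_0=5q_0^{21}$.

*Error.* On $\mathcal H_0$, let $F_0=\Phi$ at level $q_0$, and let $F_{j+1}=\mathrm{clip}(\mathcal JF_j;L,U)$. Put $f_j=\sup(W^--F_j)^+$. Then $f_0\le q_0$, and (3) gives $f_{j+1}\le(f_j-\lambda_0)^+$. The same bounds hold for $\sup(F_j-W^+)^+$. Since $h\lambda_0=q_0$,

$$|F_h-\bar V|\le1,\qquad |F_j-\bar V|\le q_0+1\ \text{ for all }j.$$

Let $e_j=\sup_s\|\hat F_j(s)-F_j(s)\|_2$. Clipping is 1-Lipschitz in each argument. The variable $r+F_j(s')$ has standard deviation at most $\rho_0+q_0+1$. Hence

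$$e_0\le q_0/\sqrt k,\qquad e_{j+1}\le e_j+(\rho_0+q_0+3)/\sqrt k.$$

An absolute constant $k$ makes $e_h\le1$. Thus $\|\hat F_h-V\|_2\le3$, which is less than $\varepsilon$ in the original units. Clipping keeps the output in range.

*Cost.* Step 3 uses a constant number of steps of $\mathcal H_0$, coarse calls and side calls. Each step of $\mathcal H_i$ uses $\mathrm{poly}(q_i)$ steps of $\mathcal H_{i+1}$. By (1), the total number of calls and operations at level $i$ is at most $q_i^\beta$ for an absolute $\beta$.

Let $\mathcal C(N,\varepsilon)$ be the worst cost over nodes of size at most $N$. Normalize the base cases to cost $1$, and put $\mathcal C=0$ for $N<1$. We have $q_I\le\max\{q_0,(4N/\varepsilon)^2\}$ and $N/\varepsilon\ge4$. So, for an absolute $\beta'$,

$$\mathcal C(N,\varepsilon)\le\Big(\frac N\varepsilon\Big)^{\beta'}+\sum_{i:\,q_i\varepsilon<4}q_i^\beta\,\mathcal C\Big(N,\frac{q_i\varepsilon}8\Big)+\sum_iq_i^\beta\,\mathcal C\Big(\frac N{q_i},\frac\varepsilon4\Big)+q_0^\beta\,\mathcal C\Big(\frac N2,\frac\varepsilon4\Big).\tag{13}$$

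The first term includes the coarse calls that return at once.

We prove $\mathcal C(N,\varepsilon)\le N^{c_1}\varepsilon^{-c_2}$ by the same induction as before. Choose $c_2\ge\max\{\beta'+1,2\beta+4\}$. Since $q_0\ge64$,

$$\sum_iq_i^\beta(8/q_i)^{c_2}\le\sum_iq_i^{-2}\le\frac14.$$

Then choose $c_1\ge c_2$ so large that

$$4^{c_2}\Big(\sum_iq_i^{\beta-c_1}+q_0^\beta2^{-c_1}\Big)\le\frac12.$$

The right side of (13) is now at most $(\frac14+\frac14+\frac12)N^{c_1}\varepsilon^{-c_2}$. $\square$

## 4 Method

We now apply Theorem 1 to MDPs, turn value estimates into a policy, and treat trees whose sizes are unknown.

**Planning over behavior policies.** Consider an MDP with horizon $T$, an arbitrary state space, a simulator, and total reward in $[0,1]$. Let $\pi_1,\dots,\pi_m$ be behavior policies. A *plan* is a sequence in $\{1,\dots,m\}^T$ that names the policy used at each step. Fix a set $\mathcal L$ of $M$ plans.

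A controller chooses each index after seeing the whole history, subject to the resulting sequence lying in $\mathcal L$. Let $V_{\mathcal L}$ be the best expected total reward of such a controller.

**Theorem 2** (Closed-loop planning). *For every $\mathcal L$, the value $V_{\mathcal L}$ can be estimated with root mean square error $\varepsilon$ at cost $\mathrm{poly}(TM/\varepsilon)$. For every $\mathcal L$ and $\varepsilon\le1/24$, any algorithm with this error guarantee makes at least $M/(144\varepsilon^2)$ simulator calls in expectation on some MDP.*

*Proof.* Let a node record the history, including rewards. Represent a choice among the allowed next indices by binary max nodes. Represent one step of the chosen policy by a chance node, and pay the total reward at the leaves. All scenarios have the same shape, with $M$ leaves, $M-1$ max nodes and at most $TM$ chance nodes. The subtree sizes of this shape form a size function, so Theorem 1 gives the upper bound.

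The lower bound is the usual change of measure for bandits [18]. Let the state be the action sequence so far, and let $\pi_i$ always play action $i$. Only the last step is rewarded. In the null MDP, every plan pays a Bernoulli$(1/2)$ reward. In the alternative for a given plan, that plan has mean $1/2+6\varepsilon$.

By Chebyshev's inequality, the output is below $1/2+3\varepsilon$ with probability at least $8/9$ under the null and at most $1/9$ under the alternative. By Pinsker's inequality, the KL divergence from the null transcript to the alternative exceeds $1$. Each sample of the altered reward contributes $-\frac12\ln(1-144\varepsilon^2)\le144\varepsilon^2$, and other calls contribute nothing. Under the null, each of the $M$ plans is therefore sampled at least $1/(144\varepsilon^2)$ times in expectation. $\square$

**Corollary 1** (Limited switches). *Let $m\ge2$, $1\le K<T$ and $\varepsilon\le1/24$. Planning with at most $K$ switches has sample complexity*

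$$(mT/K)^{\Theta(K)}\,\varepsilon^{-\Theta(1)}.$$

*The upper bound also holds for the running time.*

*Proof.* Here $M=\sum_{k\le K}\binom{T-1}km(m-1)^k$. Thus $M\le m^{K+1}(eT/K)^K\le(mT/K)^{4K}$. Also $M\ge m^{K+1}$ and $M\ge\binom TK\ge\max\{T,(T/K)^K\}$. Hence $M\ge T$ and $M\ge(mT/K)^{K/2}$. Apply Theorem 2. $\square$

**Acting.** Let $N$ be the size of the root. At each max node reached in play, estimate both children to accuracy $\varepsilon/(2N)$ and choose the larger estimate. The expected loss in $V$ is at most the sum of the two expected absolute errors, which is at most $\varepsilon/N$. Chance moves preserve $V$ in expectation, the opponent cannot lower it, and a play has fewer than $N$ moves. This policy earns at least $V-\varepsilon$ in expectation against any opponent, at total cost $\mathrm{poly}(N/\varepsilon)$.

**Unknown sizes.** When the available decisions depend on the state, scenarios have random shapes. A bound on their expected size is enough.

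**Theorem 3** (Expected size). *Consider a stochastic game tree of finite depth. Suppose the expected size $\mu(x)$ of a scenario from each node $x$ is at most a known integer $N$. Then the value of the root can be estimated with root mean square error $\varepsilon$ at expected cost $\mathrm{poly}(N/\varepsilon)$.*

*Proof.* The size of a scenario is one plus the sizes of its one or two subscenarios, and two subscenarios are independent. Expanding the square shows that its second moment exceeds the sum of theirs by at most $\mu(x)^2\le N^2$. By induction, this second moment is at most $N^2\mu(x)\le N^3$.

Before each decision node, insert a chance node that estimates $\mu_i=\mu(x^i)$ for $i=0,1$ by sample means $\hat\mu_i\ge1$. With $\mathrm{poly}(N)$ scenarios, the total error $E=|\hat\mu_0-\mu_0|+|\hat\mu_1-\mu_1|$ has $\|E\|_2\le1/(N+2)$. These nodes do not change the value.

Give the root a budget $\psi=N/\varepsilon$. Chance nodes pass it on, and decision nodes split it in proportion to $\hat\mu_0,\hat\mu_1$. Since $\mu_i/\hat\mu_i\le1+E$,

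$$\mathbb E\max_i\frac{\mu_i(\hat\mu_0+\hat\mu_1)}{\hat\mu_i}\le\mathbb E\big[(1+E)(\mu_0+\mu_1+E)\big]\le\mu_0+\mu_1+1=\mu(x).$$

Let $t$ count moves in the original tree. However the two players choose, $\mu(x_t)/\psi_t$ is a nonnegative supermartingale starting from at most $\varepsilon$. The budget therefore falls below $1$ with probability at most $\varepsilon$. Likewise $\mu(x_t)+t$ is a supermartingale until a leaf is reached. So the play reaches depth $D=\lceil N/\varepsilon\rceil$ with probability at most $\varepsilon$.

Turn every node with $\psi<1$ or $t=D$ into a leaf with payoff zero. This changes the expected payoff of every pair of strategies, and hence the value, by at most $2\varepsilon$.

Give leaves size $1$. Give each remaining chance node, original or inserted, size $\lfloor4(D-t)\psi\rfloor$, and each decision node one less than its inserted parent. A node at depth $t+1$ with budget $\psi'$ has size at most $1+4(D-t-1)\psi'$. Since $\psi\ge1$ at non-leaves, this is a size function. It is $O(N^2/\varepsilon^2)$ at the root.

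Each call to the new simulator has expected cost $\mathrm{poly}(N)$. Apply Theorem 1 and replace $\varepsilon$ by $\varepsilon/3$. $\square$

### 4.1 Discussion

**Overestimation.** Wang et al. [1] justify the pathwise maximum in deterministic MDPs and note that maximizing over returns can overestimate. Here that maximum affects only which positions are marked. Lemma 2 converts the hindsight event $\{G_1\ge y\}$ into an ordinary stopping time, so the planner never uses information about its actual future.

**Nesting.** A play can enter about $\log_2N$ side children in succession. A solver that made $\mathrm{poly}(N/\varepsilon)$ accurate calls to every side child would give only a quasi-polynomial bound. Checkpoints prevent this. A side child of size $fN$ is evaluated only in the final step and at levels $q\le1/f$, and these run $\mathrm{poly}(1/f)$ times.

**Computation complexity.** The exponents $c_1,c_2$ are very large, and we do not claim that Algorithm 1 is practical. Theorem 2 shows that $c_2\ge2$. We do not know the best exponents.

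## 5 Related Work

Sparse sampling [2] gave the first planning bound independent of the state space, and Lanctot et al. [6] adapted it to stochastic games. TrailBlazer [7] improves on it when few nodes are near-optimal. Trajectory trees [5] sample each chance node once, but their guarantees depend on the complexity of a restricted policy class. Open-loop planning [8] competes only with fixed plans. Theorem 2 competes with every history-dependent way of choosing among the plans.

For optimal stopping, the expansion of Chen and Goldberg [3] costs $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$ (Corollary 2 of their 2018 preprint). Its extension to limited moves [4] is the closest earlier work. A recent recursive simulation scheme for Bayesian stopping appears in [9]. Cetin, Chen and Goldberg [10] treat packing problems, including multiple stopping, with error $\varepsilon T$ and cost exponential in $\mathrm{poly}(1/\varepsilon)$. They allow many stops, but decisions may not affect the underlying process, so their result and ours are incomparable.

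Multilevel Picard methods give polynomial dependence on $1/\varepsilon$ for discounted Bellman equations, with an exponent that depends on the discount factor and the number of actions [11]. Our coarse calls follow the same multilevel principle [12]. Recentering is a martingale control variate of the kind used in dual methods for stopping [13, 14]. Discarding a stopping opportunity because a later one is better appears in state elimination [15] and in policy iteration for stopping [16]. The spine is the heavy path of Sleator and Tarjan [17].

The recursion (6), the idea of maximizing jointly over behavior policies and bootstrapping steps, and the word "highway" come from [1]. That paper studies value iteration and off-policy learning. It does not consider the cost of planning with a simulator. Table 1 compares the bounds.

| Method | Problem | Cost |
|---|---|---|
| Sparse sampling [2] | MDP with horizon $T$ | $(mT/\varepsilon)^{O(T)}$ |
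| Dual expansion [3] | One stop | $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$ |
| Limited moves [4] | $K$ moves | Polynomial in $T$ for fixed $K$ and $\varepsilon$ |
| **Corollary 1** | $K$ switches | $(mT/K)^{\Theta(K)}\varepsilon^{-\Theta(1)}$ |
| **Theorems 1 and 3** | Any game tree with scenario size $N$ | $\mathrm{poly}(N/\varepsilon)$ |

*Table 1: Planning bounds that are independent of the state space.*

## 6 Conclusion

We have shown that a stochastic game tree can be solved in time polynomial in the inverse accuracy and in the size of one scenario. This determines, up to a polynomial, the complexity of planning with a limited number of switches among behavior policies. The proof uses the greedy-step return as a certificate for skipping decisions, and it postpones large subproblems until few decisions remain. It remains open whether the dependence on the scenario size can be made nearly linear.
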